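# Writing on Dirty Tape and the Wideband Cost of Causal Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real channel with unit-variance Gaussian noise and i.i.d. additive interference is considered. The interference is known causally to the transmitter and is unknown to the receiver ("dirty tape"). For Gaussian interference of fixed variance $Q>0$, the capacity at average power $P\to0$ is shown to be
$$\frac P2-\frac{(1+Q)P}{4\ln(1/P)}\left[\ln\ln\frac1P+\ln\frac{4\pi Q}{(1+Q)^2}+\frac{Q}{1+Q}+o(1)\right].$$
A threshold scheme attains every term, and the converse holds for all causal codes. The expansion extends to symmetric log-concave interference with smooth tails of type $e^{-|s|^\gamma}$, $\gamma>1$.

Arbitrary interference laws are treated next. Causal and non-causal knowledge give the same capacity per unit energy if and only if the log-density of interference plus noise is not Lipschitz. A necessary and sufficient condition is also given when the law varies with $P$. No non-constant interference permits both $E_b/N_0=-1.59$ dB and a positive wideband slope. Finally, for Gaussian interference with $Q\to\infty$ at fixed $P$, the limiting capacity is at most $P/e$.

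## 1 Introduction

This paper studies the real channel
$$Y_i=X_i+S_i+Z_i,\qquad i=1,2,\dots\tag{1}$$
The noise $Z_i$ is i.i.d. standard Gaussian and the interference $S_i$ is i.i.d. with law $\mu$. The noise, interference and message are independent. The transmitter has causal channel state information (CSI): $X_i$ may depend on the message and on $S_1,\dots,S_i$. The receiver has no CSI. The expected energy per symbol is at most $P$. Spreading unit power over $W$ successive symbols per unit time gives $P=1/W$, so $P\to0$ is the wideband limit.

Shannon [1] reduced such a channel to a memoryless one whose inputs are *strategies*, that is, maps $u$ from states to inputs. In nats per symbol, the capacity is
$$C(P)=\sup\{I(U;Y):\ X=U(S),\ \mathbb EX^2\le P\},\tag{2}$$
where the random strategy $U$ is independent of $(S,Z)$. The Gaussian case goes back to Willems [2], and the value of (2) is unknown even there.

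With non-causal CSI the capacity is $\frac12\ln(1+P)$ for every $\mu$ [3, 4, 5]. Its slope $1/2$ at the origin corresponds to $E_b/N_0=-1.59$ dB. Erez, Shamai and Zamir [5] showed that causality costs $0.254$ bit at high power against worst-case interference. At low power their causal lattice strategies need about $2.4$ dB.

Borade and Zheng [7, 8], adapting the opportunistic code of Liu and Viswanath [6], found that $-1.59$ dB can nevertheless be reached causally for Gaussian interference of fixed variance. Their code sends a pulse only when the interference crosses a high threshold. They asked which channels have equal causal and non-causal capacity per unit cost but different capacity-cost curves, and they gave a sufficient condition for the equality [7, Section 4]. As far as we know, neither a necessary condition for (1) nor the order of $P/2-C(P)$ has been found before.

We answer their question for all channels of the form (1), and we measure what causality costs.

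- For Gaussian interference and a family of other tails, we find $P/2-C(P)$ together with its first correction (Theorem 1).
- The limit $-1.59$ dB is attainable exactly when $\mathbb E[Z\mid S+Z=y]$ is unbounded in $y$ (Theorem 2). This holds for Gaussian and bounded interference. It fails for Laplace and Cauchy interference.
- For every non-constant interference, $P/2-C(P)$ is of larger order than $P^2$, so the two capacity-cost curves always differ (Theorem 3).
- In the limit of strong Gaussian interference, at least $-0.26$ dB is needed (Theorem 4).

Section 2 analyzes the threshold scheme. Section 3 treats general interference and develops the converse method. Section 4 discusses the wideband slope and strong interference. The appendix proves the converse of Theorem 1.

We write $f\approx g$ when $f/g\to1$. Let $\phi$ be the standard Gaussian density, $p=\mu*\phi$ the output density for zero input, and $p_u$ the output density under strategy $u$. Then
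$$I(U;Y)=\mathbb E\,D(p_U\|p)-D(p_Y\|p).\tag{3}$$

## 2 Capacity achieving scheme

In this section $S$ has a density $f=e^{-V}$ satisfying the following assumption.

**(A)** $V$ is finite, even and convex. For large $s$ it is twice continuously differentiable, with $V''(s)\approx cs^{\gamma-2}$ for some $c>0$ and $\gamma>1$.

For large $s$, define
$$J(s)=V(s)+\tfrac12V'(s)^2,\qquad \rho(s)=\frac1{1+V''(s)},\qquad \Omega(s)=\ln V'(s)+\tfrac12\ln(2\pi\rho(s))+\tfrac12\rho(s).\tag{4}$$
Put $L=\ln(1/P)$, let $s_P$ solve $J(s_P)=L$, and put $a=V'(s_P)$. The pulses will have amplitude about $a$, and each will waste about $\Omega(s_P)$ nats.

We record some consequences of (A). We have $a=O(\sqrt L)$, and $a$ exceeds a fixed positive power of $L$. With $k=\min\{1,\gamma/(2\gamma-2)\}$ and a constant $k'$,
$$\Omega(s)=k\ln V'(s)+k'+o(1).\tag{5}$$
The derivative of $\ln V'$ with respect to $\ln J$ is bounded. Hence, with $\tau=(\ln L)^{-2}$,
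$$J(s)=(1\pm\tau)L\quad\Longrightarrow\quad V'(s)=a(1+O(\tau)).\tag{6}$$
The tail $\bar F(s)=\Pr(S\ge s)$ is log-concave, so the hazard rate $H=f/\bar F$ is non-decreasing. Expanding the exponent in $1/H(s)=\int_0^\infty e^{V(s)-V(s+v)}dv$ gives
$$0\le H(s)-V'(s)=O(V''(s)/V'(s))=O(1/s).\tag{7}$$

Choose a threshold $\sigma$, and write $H=H(\sigma)$ and $w=\sigma+H$. The scheme uses the strategy
$$u(s)=(w-s)\mathbf 1\{s\ge\sigma\},$$
which moves every state above the threshold to the point $w$. Let $\Gamma(w)=D(\phi(\cdot-w)\|p)$.

**Lemma 1.** *As $\sigma\to\infty$,*
$$\omega(\sigma):=\tfrac12H^2-\ln\bar F(\sigma)-\Gamma(w)=\Omega(\sigma)+o(1).$$

*Proof:* Put $B(v)=V(\sigma+v)-V(\sigma)-V'(\sigma)v+v^2/2$ and $\Lambda(z)=\ln\int e^{zv-B(v)}dv$. Then
$$\omega(\sigma)=\mathbb E\ln\frac{p(w+Z)}{\phi(H+Z)\bar F(\sigma)}=\ln H+\mathbb E\,\Lambda\big(Z+H-V'(\sigma)\big).$$
With $\rho=\rho(\sigma)$, the convex functions $B(\sqrt\rho\,x)$ converge locally uniformly to $x^2/2$. Convexity controls the tails of the integral, so
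$$\Lambda(z)=\tfrac12\ln(2\pi\rho)+\tfrac12\rho z^2+o(1)$$
locally uniformly in $z$. Since $p$ is log-concave, $0\le\Lambda''\le1$. Thus $\Lambda(z)-\frac12\ln\rho=O(1+z^2)$ uniformly for large $\sigma$. Dominated convergence and (7) finish the proof. ∎

Let $\alpha=\bar F(\sigma)$. Given $S\ge\sigma$, the variable $H\cdot(S-\sigma)$ converges in law to a unit exponential and is stochastically smaller than one. The mean energy of a pulse is therefore
$$\lambda=\mathbb E[(w-S)^2\mid S\ge\sigma]=H^2-2+o(1).$$
The density $p_u$ is the sum of $\alpha\phi(\cdot-w)$ and a part of mass $1-\alpha$. Superadditivity of $x\ln x$ and Jensen's inequality give
$$D(p_u\|p)\ge(1-\alpha)\ln(1-\alpha)+\alpha\ln\alpha+\alpha\Gamma(w)\ge\alpha\left[\tfrac12\lambda-\Omega(\sigma)-o(1)\right].\tag{8}$$

Now set $J(\sigma)=(1-\tau)L$. Use $u$ with probability $\delta=P/(\alpha\lambda)$, and use the zero strategy otherwise. By (7), $H^2/2-\ln\alpha=(1-\tau)L+O(\sqrt L)$. In particular $\delta\to0$.

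It remains to bound the last term of (3), which equals $\int p\,[(1+x)\ln(1+x)-x]$ with $x=p_Y/p-1$. The bracket is at most $x\ln(1+x)$, which is at most $x^2$. We have $-\delta\le x\le\delta\alpha\phi(\cdot-w)/p$ and $\int p\,x_-\le\delta\alpha$. Treating the two signs of $x$ separately gives
$$D(p_Y\|p)\le\delta\alpha\left[\delta+\mathbb E\ln\left(1+\frac{\delta\alpha\,\phi(Z)}{p(w+Z)}\right)\right].$$
The states in $[\sigma,\sigma+1]$ show that $p(w+z)\ge\frac12\alpha\phi(H+|z|+1)$. So the ratio inside the logarithm is at most $\exp\{-\tau L+O(\sqrt L)(1+|Z|)\}$. It follows that $D(p_Y\|p)=o(\delta\alpha)$.

By (3) and (8), the rate is at least $P/2-P(\Omega(\sigma)+o(1))/\lambda$. Together with (5) and (6), this proves the direct part of the next theorem. The converse is in the appendix.

**Theorem 1.** *For a fixed interference law satisfying (A), as $P\to0$,*
$$C(P)=\frac P2-\frac P{a^2}\big[\Omega(s_P)+o(1)\big].\tag{9}$$
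*In particular, for Gaussian interference of variance $Q>0$,*
$$C(P)=\frac P2-\frac{(1+Q)P}{4L}\left[\ln L+\ln\frac{4\pi Q}{(1+Q)^2}+\frac Q{1+Q}+o(1)\right].\tag{10}$$

The Gaussian case follows from $a^2=2L/(1+Q)+O(1)$ and $\rho=Q/(1+Q)$.

**Remark 1:** For $f(s)\propto e^{-|s|^\gamma}$, the loss changes form at the Gaussian tail:
$$\frac P2-C(P)\approx\frac{\gamma-1}{\gamma^3}\,\frac{P\ln L}{L^{2-2/\gamma}}\quad(1<\gamma<2),\qquad\quad\frac P2-C(P)\approx\frac{\gamma}{8(\gamma-1)}\,\frac{P\ln L}{L}\quad(\gamma>2).$$

**Remark 2:** Suppose that a fraction $\epsilon\to0$ of the wideband capacity may be lost. Dirty paper coding then needs $W\approx1/(2\epsilon)$. By (10), Gaussian dirty tape needs $\ln W\approx\frac{1+Q}{2\epsilon}\ln\frac1\epsilon$. A penalty of the same order $P\ln L/L$ is known for i.i.d. Rayleigh fading without CSI [10].

## 3 Capacity per unit energy for general interference

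Now let $\mu$ be any probability law on the line. Define the *score* $\psi=-p'/p$. Differentiation gives the classical identities
$$\psi(y)=\mathbb E[Z\mid S+Z=y],\qquad \psi'(y)=1-\operatorname{Var}(Z\mid S+Z=y)\le1.\tag{11}$$
In this section $a>0$ is a free parameter. Put $T(a)=\Pr(|\psi(S+Z)|>a)$.

**Theorem 2.** *Let $\mu_n$ be any interference laws and $P_n$ any positive powers. Then $C_n(P_n)\approx P_n/2$ if and only if*
$$T_n(a)/P_n\to\infty\quad\text{for every }a>0.\tag{12}$$
*In particular, for a fixed law, the causal capacity per unit energy $\lim_{P\to0}C(P)/P$ equals the non-causal value $1/2$ if and only if $\psi$ is unbounded.*

**Remark 3:** If $|\psi|\le a$, then $p(y)\ge p(0)e^{-a|y|}$. So $-1.59$ dB is attained whenever one tail of $S$ is lighter than every exponential. It is never attained when $S$ has a Lipschitz log-density, as the Laplace, logistic and Student laws do. For Gaussian interference $\psi(y)=y/(1+Q)$, and (12) becomes $\ln(1/P_n)/(1+Q_n)\to\infty$. Thus the bandwidth must grow faster than exponentially in the interference power.

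*Proof:* Assume (12), fix a large $a$, and drop the index $n$. After a reflection, $\Pr(\psi(S+Z)>2a)\ge T(2a)/2$. Let $I_j$ be those components of $\{\psi>a\}$ on which $\psi$ somewhere exceeds $2a$. Each has length at least $a$, by (11). Each has a finite left endpoint $y_j$, because $p$ is integrable.

At $y_j$ we have $\psi=a$ and $\psi'\ge0$. By (11), the noise given $S+Z=y_j$ has mean $a$ and variance at most one. With $E_j=[y_j-a-2,\,y_j-a+2]$, Chebyshev's inequality gives
$$\mu(E_j)\,\phi(a-2)\ge\tfrac34p(y_j).$$
Also $\int_{I_j}p\le p(y_j)/a$, since $\psi>a$ on $I_j$. The sets $E_j$ are disjoint. Writing $E=\bigcup E_j$ and $I=\bigcup I_j$, we get
$$T(2a)/2\le\beta:=\int_Ip\le e^{-(a-2)^2/2}\mu(E).$$

Use the strategy $u=(a+\sqrt a)\mathbf 1_E$ with probability $\delta=P/[\mu(E)(a+\sqrt a)^2]$, and the zero strategy otherwise. By (12), $\delta\to0$. The receiver records only whether $Y\in I$. Under $u$ this has probability $\alpha\ge(1-\epsilon_a)\mu(E)$, where $\epsilon_a=\Pr(|Z|\ge\sqrt a-2)$. This binary channel has mutual information at least $\delta\alpha\,[\ln\frac{\alpha}{\delta\alpha+\beta}-1]$. Hence
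$$\liminf_n\frac{C_n(P_n)}{P_n}\ge(1-\epsilon_a)\,\frac{(a-2)^2/2-2}{(a+\sqrt a)^2},$$
which tends to $1/2$ as $a\to\infty$.

*Proof of converse:* We split the rate loss into non-negative contributions from the individual states. We then show that a non-zero input at one state forces a loss there or at other states.

Fix a strategy $u$ of finite energy and a bounded integrable function $q\ge p$. Put
$$r=\frac{p_u}q,\qquad \ell_s(y)=\frac{\phi(y-s-u(s))}{\phi(y-s)},\qquad \Psi(\ell,r)=\ell\ln\frac\ell r-\ell+r\ \ge(\sqrt\ell-\sqrt r)^2.$$
Let $G(x)=\mathbb E\ln r(x+Z)$ and $R(x)=\mathbb E\,r(x+Z)$. The *loss at state $s$* is
$$d(s)=\int\phi(y-s)\,\Psi(\ell_s(y),r(y))\,dy=\tfrac12u(s)^2-G(s+u(s))+R(s)-1.\tag{13}$$
Since $\int qr=1$, integration over $s$ gives
$$\Delta_q(u):=\tfrac12\mathbb E\,u(S)^2-\int p_u\ln\frac{p_u}q=\int d\,d\mu+\int(q-p)r.\tag{14}$$

**Lemma 2.** *(a) Given $A<\infty$ and $0<v_1\le v_2$, there is a constant $K$, depending only on these numbers, such that*
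$$u(s)^2\le K\,(d(s)+d(s'))\quad\text{whenever }|u(s)|\le A\text{ and }v_1\le|s-s'|\le v_2.$$
*(b) For all $s$ and $s'$, with $w=s+u(s)$,*
$$d(s')\ge\tfrac12\exp\left\{\tfrac12u(s)^2-d(s)-1-\tfrac12(w-s')^2\right\}-1.$$

*Proof:* (a) Translate and reflect so that $s=0$ and $s'=v>0$. Write $t=u(s)$ and $t'=u(s')$. The lower bound on $\Psi$ gives
$$d(s)+d(s')\ge\frac{\phi(v_2)}2\int_0^v\left(e^{ty/2-t^2/4}-e^{t'(y-v)/2-t'^2/4}\right)^2dy.$$
The integral is continuous in $(t,t',v)$ and vanishes only when $t=t'=0$. Near that point its leading term is the positive definite form $\frac14\int_0^v(ty-t'(y-v))^2dy$. For $|t|\le A$ it stays away from zero as $|t'|\to\infty$. Compactness proves (a).

(b) Jensen's inequality gives $\ln R(s')\ge G(x)-(x-s')^2/2$ for every $x$. This is the log-Harnack inequality for the heat kernel (see [11]). Taking $x=s'+u(s')$ yields
$$d(s')\ge R(s')-1-\ln R(s')\ge\tfrac12R(s')-1.$$
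Now take $x=w$ and use $G(w)\ge u(s)^2/2-d(s)-1$. ∎

Take $q=p$ until the appendix. The total loss of a random strategy is $\mathcal D=\frac12\mathbb EX^2-I(U;Y)$. By (3), $\mathcal D\ge\mathbb E\Delta_p(U)$. Moreover
$$I(U;Y)\le I(U;Y\mid S)=\tfrac12\mathbb EX^2-D(P_{S,Y}\|P_{S,S+Z}).$$
The variational formula for divergence therefore gives, for every function $\chi$ bounded below,
$$\mathbb E\chi(S,Y)\le\mathcal D+\mathbb E\big[e^{\chi(S,S+Z)}-1\big].\tag{15}$$
For a set of states $\mathcal S$, the choice $\chi=\theta\,\mathbf 1_{\mathcal S}(s)((y-s)^2-1)$ gives
$$\mathbb E[X^2;S\in\mathcal S]\le\mathcal D/\theta+2\theta\mu(\mathcal S),\qquad0<\theta\le\tfrac14.\tag{16}$$

If (12) fails, there are $a$ and $N$ such that $T(a)\le NP$ along a subsequence. All constants below depend only on $a$ and $N$.

We first show that $\mu$ has no large holes outside a set of mass $O(P)$. If $\psi(y)>a+x$ with $x\ge0$, then (11) gives $\psi(y-x)>a$ and $p(y-x)\ge e^{x^2/2}p(y)$. Together with the reflected statement, this shows $T(a+x)\le e^{-x^2/2}T(a)$. Hence $\int(|p'|-ap)_+\le2T(a)$. Differentiating $e^{-a|v|}p(y+v)$ in $v$ then gives
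$$\int\big(p(y+v)-e^{a|v|}p(y)\big)_+dy\le2|v|e^{a|v|}T(a).$$
Average over $v=\sqrt3Z$. With $M=\mathbb Ee^{a\sqrt3|Z|}$ and
$$\tilde p(y)=(8\pi)^{-1/2}\int e^{-(y-s)^2/8}\mu(ds),$$
we obtain $\int(\tilde p-Mp)_+=O(P)$.

Let $\mathcal H=\{\tilde p>2Mp\}$, and choose $b$ so that $4Me^{-3b^2/8}\le\frac12$. For $y\notin\mathcal H$, the states farther than $b$ from $y$ supply at most half of $p(y)$. Therefore
$$\int_{\mathcal H}\tilde p=O(P),\qquad\quad\mu[y-b,y+b]\ge\frac{\tilde p(y)}{2M}\quad\text{for }y\notin\mathcal H.\tag{17}$$

For $y\notin\mathcal H$, let $\bar d(y)$ be the $\mu$-average of $d$ over $[y-b,y+b]$. Define
$$d^*(s)=\int_{\mathcal H^c}e^{-(y-s)^2/8}\,\bar d(y)\,dy.$$
By (17) and Fubini's theorem, $\int d^*d\mu=O(\Delta_p(u))$.

Call an interval *good* if at least half of its length lies outside $\mathcal H$. Let $A$ be a large constant and write $w=s+u(s)$. Every pair $(u,s)$ falls into one of four cases.

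1. *$|u(s)|\le A$ and $[s+b+1,s+b+2]$ is good.* Averaging Lemma 2(a) gives $u(s)^2=O(d(s)+d^*(s))$.

2. *$|u(s)|>A$ and $[w-1,w+1]$ is good.* Either $u(s)^2\le8d(s)$, or Lemma 2(b) gives $\bar d\ge e^{u(s)^2/4}$ on $[w-1,w+1]\setminus\mathcal H$. In the latter event $d^*(s)\ge e^{u(s)^2/4-(|u(s)|+1)^2/8}\ge u(s)^2$.

3. *$|u(s)|\le A$ and $[s+b+1,s+b+2]$ is not good.* The states for which this interval is not good have mass at most $2\int_{\mathcal H}\mu[y-b-2,y-b-1]\,dy=O(P)$. By (16) with a small constant $\theta$, their expected energy is at most $O(\mathcal D)+P/4$.

4. *$|u(s)|>A$ and $[w-1,w+1]$ is not good.* Apply (15) with $\chi=\frac18(y-s)^2\mathbf 1\{y\in\mathcal H,\ |y-s|\ge A-1\}$. Given such a pair, the mean of $\chi$ is at least $\phi(1)(|u(s)|-1)^2/8$. The last term of (15) is at most $2e^{-(A-1)^2/4}\int_{\mathcal H}\tilde p$. For large $A$, the expected energy of this case is therefore at most $O(\mathcal D)+P/4$.

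The first two cases have expected energy $O(\mathcal D)$. Thus $\mathbb EX^2\le K\mathcal D+P/2$ for a constant $K\ge2$, and
$$I(U;Y)\le\tfrac12\mathbb EX^2-\frac{\mathbb EX^2-P/2}K\le\frac P2-\frac P{2K}.$$
This proves the converse. ∎

## 4 Discussion

Theorem 2 decides when the two capacities per unit cost agree. The question of [7] also asks when the capacity-cost curves differ. We settle that next, and then turn to strong interference.

### 4.1 The wideband slope

Fix a non-constant interference law. Suppose that, along a sequence $P\to0$, some inputs achieve $I(U;Y)\ge P/2-NP^2$ with $N>0$ fixed. Then $\mathcal D\le NP^2$ and $\mathbb EX^2\approx P$.

Large inputs can carry little of this energy, as in Verdú's analysis of flash signaling [9]. To see this, let $h(z)=z^2\mathbf 1\{|z|>A/2\}$. The difference $\mathbb Eh(x+Z)-\mathbb Eh(Z)$ is non-negative for all $x$. For large $A$ it is at least $x^2/4$ when $|x|>A$. Applying (15) to $\chi=\theta\,(h(y-s)-\mathbb Eh(Z))$ with $\theta\le\frac14$ gives
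$$\mathbb E[X^2;|X|>A]\le4\mathcal D/\theta+\epsilon_A\theta,$$
where $\epsilon_A\to0$ as $A\to\infty$. Add (16) for $\mathcal S=\{|s|>A\}$. Take $\theta=50NP$ and then a large fixed $A$. For small $P$ this gives
$$\mathbb E[X^2;\ |X|\le A,\ |S|\le A]\ge P/2.$$

Since $S$ is non-constant, there are two bounded sets of positive probability at positive distance from each other. Every state in $[-A,A]$ is at least half that distance from one of them. Averaging Lemma 2(a) over $s'$ in that set bounds the same expectation by $O(\mathcal D)=O(P^2)$. This contradiction proves the following.

**Theorem 3.** *For every fixed non-constant interference law, $(P/2-C(P))/P^2\to\infty$ as $P\to0$.*

So for non-constant interference, the wideband slope is zero whenever $-1.59$ dB is attained. Among the channels (1), the class sought in [7] consists exactly of the non-constant laws with unbounded score.

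### 4.2 Strong interference

Here an explicit bound is available. First let $S$ be uniform on $[0,l]$, and extend a strategy $u$ periodically. Let $M_1(y)$ be the Lebesgue measure of $\{s:s\le y<s+u(s)\}$, and let $M_2(y)$ be that of $\{s:s+u(s)\le y<s\}$. A set of measure $m$ on one side of $y$ has $\int|y-s|\,ds\ge m^2/2$. So, by Fubini's theorem, the net flow $M=M_1-M_2$ satisfies
$$\int_0^lM^2\le\int_0^l(M_1^2+M_2^2)\le\int_0^lu^2.$$
This is one half of the known identity between the Wasserstein and $H^{-1}$ distances to the uniform law on a circle [12].

For smooth periodic $\chi$ we have $\int_0^l[\chi(s+u(s))-\chi(s)]\,ds=\int_0^l\chi'M$. At each non-zero frequency $\xi\in(2\pi/l)\mathbb Z$, it follows that $|\mathbb Ee^{-i\xi Y}|^2=\xi^2e^{-\xi^2}|\hat M(\xi)|^2$. Bounding divergence by chi-square divergence and using Parseval's identity,
$$D(Y\bmod l\,\|\,\text{uniform})\le\sum_{\xi\ne0}\xi^2e^{-\xi^2}|\hat M(\xi)|^2\le\frac1e\,\mathbb E\,u(S)^2.$$

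Reduction modulo $l$ cannot increase differential entropy, so $h(Y\mid U)\ge\ln l-\mathbb EX^2/e$. Comparison with the density proportional to $\exp\{-\operatorname{dist}(y,[0,l])/\sqrt l\}$ gives
$$h(Y)\le\ln l+\big(2+\sqrt{1+\mathbb EX^2}\big)/\sqrt l.$$

Now let $S$ have a unimodal density $f$. Give the receiver a height drawn uniformly from $[0,f(S)]$. Given this height, $S$ is uniform on an interval whose length $l$ satisfies $\mathbb E[1/l]=\sup f$. Apply the two entropy bounds conditionally and use the Cauchy–Schwarz inequality.

**Theorem 4.** *If $S$ has a bounded unimodal density $f$, then for every $P$,*
$$C(P)\le\frac Pe+\big(2+\sqrt{1+P}\big)\sqrt{\sup f}.$$

For Gaussian interference, $\limsup_{Q\to\infty}C(P)\le P/e$. Hence the limits $P\to0$ and $Q\to\infty$ of $C(P)/P$ do not commute. The worst-case causal channel of [5] requires $E_b/N_0\ge\frac e2\ln2$, which is $-0.26$ dB. Its exact minimum remains open, as does the value of the capacity per unit energy when the score is bounded.

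## Appendix: Proof of Converse of Theorem 1

We use a duality bound with a heavy-tailed reference output, in the manner of [13]. Fix $0<\epsilon<1$ and put
$$\eta=\frac{\Omega(s_P)-\epsilon}{a^2},\qquad q(y)=p(y)+\frac P{L^2}\cdot\frac1{\pi(1+y^2)},$$
where again $a=V'(s_P)$. Implied constants depend only on $V$ and $\epsilon$. We prove that for small $P$, every strategy of finite energy satisfies
$$\eta\,\mathbb E\,u(S)^2\le\big(1+O(a^{-1/4})\big)\Delta_q(u)+P/L^2.\tag{18}$$
This suffices. Since $\int q=1+P/L^2$, we then have
$$I(U;Y)\le\tfrac12\mathbb EX^2-\mathbb E\Delta_q(U)+P/L^2\le\frac P2-\frac P{a^2}\big[\Omega(s_P)-\epsilon-o(1)\big].$$

**Step 1: a crude bound.** Let $m=\mathbb E\min\{u(S)^2,1\}$. We show that
$$m=O(\Delta_p(u)),\quad\text{and hence}\quad m=O(\Delta_q(u)).\tag{19}$$

First, for a large constant $A$,
$$p(y)\ge128\,\phi(y-s)\,\bar F(|s|)\quad\text{whenever }|y-s|\ge A-1.\tag{20}$$
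Indeed, $p(y)/\phi(y-s)=\int f(s+v)e^{(y-s)v-v^2/2}dv$. Pairing $v$ with $-v$ bounds this below by $\int\sqrt{f(s+v)f(s-v)}\,e^{-v^2/2}dv$. For large $|s|$, that is at least a constant times $f(s)\sqrt{\rho(|s|)}$. This gives (20), because $\bar F\le f/V'$ and $V'\sqrt\rho\to\infty$. For $s$ in a compact set, the original integral tends uniformly to infinity as $|y-s|\to\infty$.

Second, convexity of the squared Hellinger distance gives
$$\int(\sqrt{p_u}-\sqrt p)^2\le2\,\mathbb E\big(1-e^{-u(S)^2/8}\big)\le2m.\tag{21}$$
In this step take $r=p_u/p$. Then (21) implies $\int_{r>4}pr\le8m$.

Suppose $|u(s)|>A$ and $d(s)\le1/100$. Let $I$ be the interval of radius one about $s+u(s)$. Since $\int_I\phi(y-s)\ell_s\,dy>0.68$, the bound $\Psi\ge(\sqrt\ell-\sqrt r)^2$ and the triangle inequality give $\int_I\phi(y-s)r\,dy\ge\frac12$. For large $A$, the part where $r\le4$ contributes at most $\frac14$. By (20), $8m\ge32\bar F(|s|)$. All such states together therefore have mass at most $m/2$.

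The states with $d(s)>1/100$ have mass at most $100\Delta_p(u)$. For the states with $|u(s)|\le A$, use Lemma 2(a) with $s'=s-\operatorname{sign}s$. Since $f(s)=O(f(s'))$, their energy is $O(\Delta_p(u))$. Thus $m\le m/2+O(\Delta_p(u))$, which is (19).

**Step 2: the overhead of a large input.** Split $q=q_++q_-$, where $q_\pm(y)=q(y)/(1+e^{\mp y})$.

The functions $\ln q_\pm$ are $O(a)$-Lipschitz. To check this, note that $|q'|/q\le1+|\psi|\,p/q$. Write a large $y$ as $s+V'(s)$. The law of $S$ given $S+Z=y$ is $1$-strongly log-concave with mode $s$. Hence $|\psi(y)|\le V'(s)+1$ and $p(y)\le e^{-J(s)}$. So $|\psi|=O(a)$ when $J(s)\le2L$, and $|\psi|\,p/q\le1$ otherwise.

Let $\Gamma_+(w)=\mathbb E\ln[\phi(Z)/q_+(w+Z)]$, and define $s_1$ by $V'(s_1)=\sqrt a$. We claim that for $w\ge0$ and $|w-s|\ge a^{3/4}$,
$$\left(\tfrac12-\eta\right)(w-s)^2-\ln\bar F(s)-\Gamma_+(w)\ge\begin{cases}\epsilon/2,&s\ge s_1,\\2,&s<s_1.\end{cases}\tag{22}$$

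Write $w=\sigma+H$ with $H=H(\sigma)$. Since $w\ge0$, $\sigma$ is bounded below. The function $(w-s)^2/2-\ln\bar F(s)$ is $1$-strongly convex in $s$, with minimum at $\sigma$. Also $\eta(H+x)^2-x^2/4\le\eta H^2/(1-4\eta)$ for all $x$. So the left side of (22) is at least $\Xi+(\sigma-s)^2/4$, where
$$\Xi=\tfrac12H^2-\ln\bar F(\sigma)-\Gamma_+(w)-\frac{\eta H^2}{1-4\eta}.$$
Since $q\ge p$, we have $\Gamma_+(w)\le\Gamma(w)+O(e^{-w})$. There are three cases.

- *$H\le a^{3/4}/2$.* Then $\Xi\ge\omega(\sigma)-O(1)$ is bounded below, and $|\sigma-s|\ge a^{3/4}/2$. So (22) holds.
- *$H>a^{3/4}/2$ and $J(\sigma)\le(1+\tau)L$.* By (6) and (7), $H\le a(1+O(\tau))$. The function $(k\ln H+k'-\epsilon)/H^2$ decreases for large $H$, and $\tau\ln a\to0$. Hence $\eta H^2/(1-4\eta)\le k\ln H+k'-\epsilon+o(1)$. Lemma 1 and (5) give $\Xi\ge\epsilon-o(1)$.
- *$H>a^{3/4}/2$ and $J=J(\sigma)>(1+\tau)L$.* The heavy tail of $q$ gives $\Gamma_+(w)\le L+O(\ln J)$. Also $H^2/2-\ln\bar F(\sigma)\ge J$, $H^2=O(J)$ and $\eta=o(\tau)$. So $\Xi\ge\tau J/3\to\infty$.

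In the last two cases $\sigma-3\ge s_1$, so $s<s_1$ implies $(\sigma-s)^2/4>2$. This proves (22).

**Step 3: separating the large inputs.** From now on $r=p_u/q$. Put $g=a^{6/5}$. By the pigeonhole principle, there is $\kappa\in[a^{3/2},2a^{3/2}]$ such that
$$\mathcal S_1=\{s:|u(s)^2/2-\kappa|\le2g\}$$
has mass $O(a^{-3/10})m$. Let $\mathcal S_0$ and $\mathcal S_2$ be the sets where $u(s)^2/2$ lies below and above this window. Define
$$\mathcal B=\{y:r(y)>e^\kappa\},\qquad B_\pm=\int_{\mathcal B}q_\pm r,\qquad R_{\mathcal B}(s)=\int_{\mathcal B}\phi(y-s)r(y)\,dy.$$

Since $\Psi(\ell,r/a)\ge0$, we have $\Psi(\ell,r)\ge(1-1/a)r-\ell\ln a$. Integrating over $\mathcal B$ gives
$$d(s)\ge(1-1/a)R_{\mathcal B}(s)-\ln a\qquad(s\in\mathcal S_1).$$
For $s\in\mathcal S_0$, split $\mathcal B$ in two. Where $\ell_s\le e^{\kappa-g}$, we have $\ell_s\ln a\le r/a$. The remaining part has mass at most $\Pr(u(s)Z>g)\le u(s)^2/g^2$ under the density $\phi(y-s)\ell_s(y)$. Hence
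$$d(s)\ge(1-2/a)R_{\mathcal B}(s)-O(a^{-1/4})\min\{u(s)^2,1\}\qquad(s\in\mathcal S_0).$$
On $\mathcal S_2$ use the equality (13). Put $\beta(s)=1-\int_{\mathcal B^c}\phi(y-s)r(y)\,dy\le1$. Substitution in (14) gives
$$\Delta_q(u)\ge\left(1-\tfrac2a\right)(B_++B_-)+\int_{\mathcal S_2}\left[\tfrac12u(s)^2-G(s+u(s))-\beta(s)\right]d\mu-O(a^{-1/4})m.\tag{23}$$

**Step 4: the information carried by a large input.** Let $s\in\mathcal S_2$ and $w=s+u(s)\ge0$. We claim that
$$G(w)\le\max\{\kappa+g,\ \ln B_++\Gamma_+(w)\}+2/a.\tag{24}$$
This is clear if $B_+=0$. Otherwise put $\xi(y)=\ln[\phi(y-w)/q_+(y)]$, and write $r\mathbf 1_{\mathcal B}=B_+e^\xi v$. Then $\mathbb E\,v(w+Z)=1$ and
$$r\le\max\{ae^\kappa,B_+e^\xi\}\,(1/a+v).$$
By Jensen's inequality,
$$G(w)\le\mathbb E\max\{\kappa+\ln a,\ \ln B_++\xi(w+Z)\}+1/a.$$
The centered variable $\zeta=\xi(w+Z)-\Gamma_+(w)$ satisfies $|\zeta|=O(a)(1+Z^2)$, by the Lipschitz bound of Step 2. Hence $\mathbb E\max\{-g/2,\zeta\}\le1/a$. The inequality $\max\{x,y+\zeta\}\le\max\{x+g/2,y\}+\max\{-g/2,\zeta\}$ now gives (24).

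On $\mathcal S_2$ we have $|u(s)|\ge a^{3/4}$ and $(\frac12-\eta)u(s)^2\ge\kappa+g+2$. So (22) and (24) bound the integrand in (23) below by
$$\eta\,u(s)^2-\left(\ln\frac{e^{-\epsilon/8}B_+}{\bar F(s)}\right)_+-\left(\beta(s)-\frac\epsilon4\right)_+\mathbf 1\{|s|\ge s_1\}.\tag{25}$$
For $w<0$ the same bound holds with $B_-$ and $\bar F(-s)$, by symmetry.

The variable $\bar F(S)$ is uniform on $[0,1]$. So the middle term of (25) has integral at most $e^{-\epsilon/8}B_+\le(1-2/a)B_+$. The first term of (23) absorbs this integral and its reflection.

For the last term of (25), let $\mathcal N=\{y:|r(y)-1|>\epsilon/8\}$. By (21),
$$\int_{\mathcal N}p\le\int_{\mathcal N}q=O\left(\int(\sqrt{p_u}-\sqrt q)^2\right)=O(m+P/L^2).$$
Choose $z_0$ with $\Pr(|Z|>z_0)\le\epsilon/8$. Then
$$(\beta(s)-\epsilon/4)_+\le\Pr(s+Z\in\mathcal N,\ |Z|\le z_0).$$
For $s\ge s_1$ and $|y-s|\le z_0$, the states in $[s-2,s-1]$ give
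$$p(y)\ge\phi(z_0+2)\,e^{V'(s-1)}f(s)\ge af(s).$$
The same bound $p(y)\ge af(s)$ holds for $s\le-s_1$. So the last term of (25) has integral at most $a^{-1}\int_{\mathcal N}p$.

**Step 5: conclusion.** Substituting these estimates in (23) gives
$$\Delta_q(u)\ge\eta\,\mathbb E[u(S)^2;S\in\mathcal S_2]-O(a^{-1/4})(m+P/L^2).$$
Outside $\mathcal S_2$ we have $u^2\le5a^{3/2}$, so $\eta u^2=O(a^{-1/4})\min\{u^2,1\}$. Adding this contribution and using (19) proves (18). ∎
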